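\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title{A universal jump of the tail index of stochastic gradient descent in infinite dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic gradient descent on a quadratic loss whose Hessian has infinitely many eigenvalues $h_i\asymp i^{-a}$. The gradient noise has the state-dependent size of the power-law dynamic and need not be Gaussian. We prove that heavy tails and stability are linked by the number $p_*=2a/(2a-1)$. Below a critical learning rate there is a unique stationary distribution, whose tail index is continuous, strictly decreasing and larger than $p_*$. Above it, almost every run diverges exponentially fast. If infinite variance occurs at some subcritical learning rate, which is always the case for $a\ge2$, then the tail index decreases exactly to $p_*$, whatever the noise distribution and the batch size, and the divergence rate vanishes to infinite order at the threshold. We also determine the order of the first exit time from a large ball.

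\medskip\noindent\textbf{Keywords:} stochastic gradient descent, power-law dynamic, heavy tails, products of random operators, phase transition
\end{abstract}

\section{Introduction}

Modern learning systems have a very large number of parameters, and they are trained by stochastic gradient descent (SGD) and its variants with a learning rate that is often close to the largest stable one. Their Hessians have a few large eigenvalues followed by a long, slowly decaying sequence of small ones. A standard model for this is least squares in infinite dimension with eigenvalues $h_i\asymp i^{-a}$, see e.g.\ \cite{VKY,WHL}.

The noise of SGD grows with the distance to the minimum, and this produces heavy tails. In finite dimension the mechanism is described by Kesten's theorem \cite{Kesten,GSZ,HM,DM}. The stationary distribution has a tail $R^{-\alpha}$, and the mean exit time from a ball of radius $R$ is $R^{\alpha+o(1)}$ \cite{RRS}. For diffusion models, bounds on $\alpha$ are given in \cite{JK} and escape rates in \cite{MZLU}. Stability is studied through the second moment \cite{MM,VKY,WHL} or, for a single run, through the top Lyapunov exponent \cite{CE}; the two notions are compared in \cite{Met}. In this theory the tail index can be arbitrarily small. In dimension one, for instance, it tends to zero as the Lyapunov exponent increases to zero.

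Meng et al.\ \cite{Meng} modelled the noise covariance by a quadratic function of the state. Chen, Du, Ma and Meng \cite{CDMM} analysed the resulting \emph{power-law dynamic} and its discretization. They considered three questions: the tail of the stationary distribution, its existence and uniqueness, and the first exit time. Their formulas for the tail and the exit time assume that the coordinates decouple. Their condition for ergodicity involves the smallest Hessian eigenvalue divided by the squared dimension, so it is void in the overparameterized limit.

In this paper we study the three questions in that limit, for the coupled discrete dynamic and for SGD itself. The answer is different in kind from the finite-dimensional one, and it is governed by
\[
p_*=\frac{2a}{2a-1}\in(1,2).
\]
After the preliminaries (Section 2), we show in Section 3 that the tail index never lies in $(0,p_*)$: fluctuations that heavy make almost every run diverge. Section 4 contains the main result. The critical learning rate $\eta_c$ is exactly the stability threshold of the moment of order $p_*$. Moreover, the tail index decreases continuously to $p_*$ as $\eta\uparrow\eta_c$ and then jumps to zero. The only possible exception is that $a<2$ and the index stays at least $2a$ up to $\eta_c$, so that infinite variance never occurs below $\eta_c$. In Section 5 we construct the stationary distribution for all $\eta<\eta_c$ and find the order of its tail and of the exit time. In Section 6 we prove that after the jump from $p_*$ the divergence rate is smaller than every power of $\eta-\eta_c$. In Section 7 we show that the Kesten indices of large finite models converge to this discontinuous function.

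We know of no earlier result of this type for SGD. The closest results, and several of our ideas, come from disordered systems. The loss of SGD resembles the partition function of a random pinning model with return exponent $\vartheta=1-1/a$. The exponent $1/(1+\vartheta)=p_*/2$ is familiar there from the fractional moment method \cite{DGLT} and from quenched large deviations \cite{BGH}. The value $a=2$ corresponds to the marginal case of the Harris criterion \cite{GLT}, and a transition of infinite order was predicted in \cite{TC,DR}. For directed polymers on $\mathbb Z^d$, Junk and Lacoin \cite{JL} proved that the critical tail exponent is $1+2/d$, and Lacoin \cite{Lac} proved that the transition has infinite order. Section 3 uses a rare-stretch strategy in the spirit of \cite{BG}. Lemma \ref{lem:occ} adapts an argument of Junk \cite{Junk} (compare \cite[Proposition 4.2]{Lac}), and Lemma \ref{lem:size} adapts the renewal inequality of \cite{DGLT}. Those works rely on partition functions being sums of positive terms. Products of SGD matrices have no such structure, so we prove all the needed statements directly.

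\section{Background and preliminaries}

\subsection{Background in machine learning}

The parameter $w$ lies in $\ell^2$, with norm $|\cdot|$ and basis $(e_i)$. Put $v=w-w^*$, where $w^*$ minimizes the loss $L(w)=L(w^*)+\frac12\ip{v}{Hv}$, and put $Q=H^{1/2}$. The excess loss is then $\frac12|Qv|^2$. SGD with learning rate $\eta>0$ is the recursion
\begin{equation}\label{sgd}
v_n=v_{n-1}-\eta\big(Hv_{n-1}+\xi_n(v_{n-1})\big),\qquad \xi_n(v)=N_nv+\zeta_n .
\end{equation}
Here $(N_n,\zeta_n)$ are independent copies of a centered pair $(N,\zeta)$, where $N$ is a random Hilbert--Schmidt operator and $\zeta$ is a random vector. The starting point $v_0$ is deterministic. Fix $\sigma\ge0$ and let
\[
V(v)=(\sigma^2+|Qv|^2)^{1/2}.
\]
The next two assumptions are in force throughout.

\begin{assumption}
$H=\mathrm{diag}(h_1,h_2,\dots)$ with $h_1\ge h_2\ge\cdots$ and $ci^{-a}\le h_i\le Ci^{-a}$ for some $a>1$ and $c,C>0$.
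\end{assumption}

\begin{assumption}\label{as:noise}
The variable $\ip{e_1}{Ne_1}$ is unbounded. There are constants $K_p$, $K$ and $\omega\in(0,1]$ such that, whenever $u\ne0$ and $V(v)>0$, the variable $X=\ip{u}{\xi(v)}/(|Qu|V(v))$ satisfies
\[
\E|X|^p\le K_p\quad(p>0),\qquad \Prob(|X-t|<\delta)\le K\delta^\omega\quad(t\in\mathbb R,\ \delta>0).
\]
\end{assumption}

Thus the gradient noise has the covariance $V(v)^2H$ of \cite{CDMM,MZLU}, but only up to constants.

\begin{example}[Discrete power-law dynamic]\label{ex:pl}
Let $N=QWQ$ and $\zeta=\sigma Qg$, where all entries of $W$ and $g$ are independent standard Gaussian variables. Then $\xi(v)\sim\mathcal N(0,V(v)^2H)$ and $X$ is standard Gaussian. For $\sigma>0$ this is the discrete dynamic of \cite{CDMM} with $\Sigma_g=\sigma^2H$ and $\Sigma_H=H/\sigma^2$.
\end{example}

\begin{example}[Minibatch SGD]
Let the data be $x=Qg$ and $y=\ip{x}{w^*}+\sigma\varepsilon$, where $G=(g,\varepsilon)$ is centered with identity covariance. For the squared loss and fresh batches of size $b$,
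\[
N=\frac1b\sum_{j=1}^bx_jx_j^T-H,\qquad \zeta=-\frac\sigma b\sum_{j=1}^b\varepsilon_jx_j .
\]
Suppose that the first coordinate of $g$ is unbounded, and that the two-dimensional orthogonal projections of $G$ have uniformly bounded densities and uniformly bounded moments of each order. The condition on projections holds for Gaussian and log-concave $G$. By \cite{RV} it also holds for independent coordinates with uniformly bounded densities and sub-Gaussian norms.

Then Assumption \ref{as:noise} holds. Indeed, up to centering, $X$ is an average of $b$ independent copies of $\ip{G}{u'}\ip{G}{v'}$, where $u',v'$ are unit vectors. This gives the moment bounds. On a plane containing $u'$ and $v'$, the quadratic form $\ip{z}{u'}\ip{z}{v'}$ has an eigenvalue of modulus at least $1/2$. So the part of the disc of radius $R$ where it is within $\delta$ of a given value has area at most $CR\sqrt\delta$. Conditioning on all samples but one, we get $\Prob(|X-t|<\delta)\le CR\sqrt\delta+2R^{-2}$. The choice $R=\delta^{-1/6}$ gives $\omega=1/3$.
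\end{example}

\subsection{Preliminaries on the random products}

We write $\norm{\cdot}$ for the Hilbert--Schmidt norm and $\norm F_p=(\E\norm F^p)^{1/p}$. A vector is viewed as an operator with one column. Constants $c,C>0$ may depend on the model, on the exponents and, locally uniformly, on $\eta$. Replacing $v$ by $tv$ and letting $t\to\infty$ shows that Assumption \ref{as:noise} also holds for the pair $(N,0)$ with $\sigma=0$. We fix $s=\omega/4$.

\begin{lemma}\label{lem:one}
Let $M,M'$ be bounded operators. Let $(G,W)$ be one of the pairs $(MNM',\norm{MQ}\,\norm{QM'})$ and $(M\xi(v),\norm{MQ}V(v))$. For every $p>0$ and every deterministic $F$,
\begin{equation}\label{up}
\norm G_p\le C_pW,\qquad \E\norm{F+G}^{-2s}\le CW^{-2s}.
\end{equation}
Moreover, there is $c_0>0$, independent of $p$ and $\eta$, such that with $\gamma=c_0\eta$,
\begin{equation}\label{low}
\Prob(\norm{F-\eta G}\ge\gamma W)\ge\tfrac12,\qquad \norm{F-\eta G}_p\ge\gamma W .
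\end{equation}
\end{lemma}

\begin{proof}
We may assume $W>0$. The entries of $G$ are $w_{ij}X_{ij}$, where $\sum w_{ij}^2=W^2$ and each $X_{ij}$ is as in Assumption \ref{as:noise}. For $p\ge2$, Minkowski's inequality gives $\norm G_p^2\le\sum w_{ij}^2\norm{X_{ij}}_p^2$. This proves the first bound. By convexity of $t\mapsto t^{-s}$,
\[
\norm{F+G}^{-2s}\le W^{-2s}\sum_{w_{ij}\neq0}\frac{w_{ij}^2}{W^2}\,\Big|\frac{F_{ij}}{w_{ij}}+X_{ij}\Big|^{-2s},
\]
which proves the second because $2s<\omega$. Choose $c_0$ so that $\E\norm{F-\eta G}^{-2s}\le\frac12(\gamma W)^{-2s}$. Then \eqref{low} follows from the inequalities of Markov and Jensen.
\end{proof}

We apply the lemma conditionally when $F,M,M',v$ are random and independent of $(N,\zeta)$. The natural state space is the Hilbert space $\mathcal E=\{v\in\mathbb R^{\mathbb N}:|Qv|<\infty\}$ of parameters with finite loss. By \eqref{up}, $v\mapsto Nv$ extends to a bounded linear map from $\mathcal E$ to $L^p(\Omega;\ell^2)$. Hence \eqref{sgd} defines a Feller chain on $\mathcal E$, and Lemma \ref{lem:one} remains true for vectors in $\mathcal E$.

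Put $D=I-\eta H$, $A_n=D-\eta N_n$, and
\[
\Pi_{m,n}=A_n\cdots A_{m+1},\qquad Z_{m,n}=\norm{Q\Pi_{m,n}Q},\qquad Y_{m,n}=\gamma Z_{m,n}.
\]
We omit the first index when it is $0$. The variable $Z_n$ measures the effect, after $n$ steps, of one injection of noise. We define the \emph{tail index} by
\begin{equation}\label{alpha}
\alpha=\alpha(\eta)=\sup\{p\ge0:\ \sup\nolimits_n\E Z_n^p<\infty\}.
\end{equation}
Theorem \ref{thm:stat} will justify the name.

Let $k_n=\norm{QD^nQ}=\norm{\E Q\Pi_nQ}$. If $\eta h_1<2$, comparison with an integral gives
\begin{equation}\label{kn}
k_n=\Big(\sum_ih_i^2(1-\eta h_i)^{2n}\Big)^{1/2}\asymp(n+1)^{-1/p_*},\qquad \norm{H^2D^n}\le C(n+1)^{-1-1/p_*}.
\end{equation}
For $p>1$ we use the notation
\[
q=\min(p,2),\qquad f_n=f_n(p)=\norm{Z_n}_p^q,\qquad S_p=S_p(\eta)=\sum_{n\ge0}f_n .
\]
Burkholder's inequality \cite{Bur} implies $\norm{\sum d_t}_p^q\le C_p\sum\norm{d_t}_p^q$ for martingale differences $d_t$ in a Hilbert space. In the identities
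\[
\Pi_n-D^n=-\eta\sum_{t=1}^n\Pi_{t,n}N_tD^{t-1}=-\eta\sum_{t=1}^nD^{n-t}N_t\Pi_{t-1},
\]
the terms are martingale differences, for decreasing $t$ in the first sum and for increasing $t$ in the second. Let $M$ be deterministic and $M'$ independent of $N_1,\dots,N_n$. By \eqref{up}, with $C_p$ independent of $\eta$,
\begin{align}
\norm{Q(\Pi_n-D^n)M'}_p^q&\le C_p\eta^q\sum_{t=1}^nf_{n-t}\norm{QD^{t-1}M'}_p^q,\label{first}\\
\norm{M(\Pi_n-D^n)M'}_p^q&\le C_p\eta^q\sum_{t=1}^n\norm{MD^{n-t}Q}^q\,\norm{Q\Pi_{t-1}M'}_p^q.\label{last}
\end{align}

\begin{lemma}\label{lem:basic}
(i) For $p>0$, we have $p\le\alpha$ if and only if $\E Y_n^p\le1$ for all $n$. If $p>\alpha$, then $\norm{Y_{n-1}}_p^{1/n}$ converges to its supremum $\rho_p\in(1,\infty)$. The function $\alpha(\eta)$ is finite and upper semicontinuous.

(ii) $\Prob(Y_n\ge y\text{ for some }n)\le y^{-\alpha}$ for all $y>0$.

(iii) If $p>\alpha$, there are $m\ge1$ and $L>1$ such that, for all $j\ge1$ and all $v_0$,
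\begin{equation}\label{spike}
\Prob(Y_{jm-1}\ge L^j)\ge L^{-pj},\qquad \Prob\big(|Qv_{jm}|\ge L^jV(v_0)\big)\ge\tfrac12L^{-pj}.
\end{equation}
\end{lemma}

\begin{proof}
Apply \eqref{low} to step $m\le n$, conditionally on the $\sigma$-field $\mathcal G_m$ of all other steps. This gives
\begin{equation}\label{glue}
\Prob(Y_n\ge Y_{m,n}Y_{m-1}\mid\mathcal G_m)\ge\tfrac12,\qquad \E[Y_n^p\mid\mathcal G_m]\ge Y_{m,n}^pY_{m-1}^p .
\end{equation}

(i) By \eqref{glue}, the sequence $\norm{Y_{n-1}}_p$ is positive and supermultiplicative. It grows at most exponentially, since $\norm N$ has all moments. So it is either bounded by $1$ or, by Fekete's lemma, grows as stated. The first alternative is a closed condition on $(p,\eta)$. It fails for large $p$ because $Y_1\ge\gamma h_1|\ip{e_1}{A_1e_1}|$ is unbounded.

(ii) We may assume $\alpha>0$. Let $\tau_1=\tau=T\wedge\inf\{n:Y_n\ge y\}$. To define $\tau_{j+1}$, skip one step after $\tau_j$ and apply the rule $\tau$ to the remaining steps. The strong Markov property and \eqref{low}, applied to the skipped steps, give $\E Y_{\tau_j}^\alpha\ge(\E Y_\tau^\alpha)^j$. Since $\tau_j<j(T+1)$, the left side is at most $j(T+1)$ by (i). Hence $\E Y_\tau^\alpha\le1$. Apply Markov's inequality and let $T\to\infty$.

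(iii) There are $m\ge1$ and $L>1$ with
\begin{equation}\label{seed}
\Prob(Y_{m-1}>L)>2L^{-p},
\end{equation}
since otherwise all moments of order less than $p$ would be bounded. The first bound follows from \eqref{glue} by induction. For the second, write $Qv_{jm}=F-\eta Q\Pi_{1,jm}\xi_1(v_0)$, where $F$ does not involve the first step, and apply \eqref{low} to that step.
\end{proof}

\section{Property of the tail index: a forbidden interval}

In this section we show that tails heavier than $R^{-p_*}$ destroy stability.

\begin{theorem}\label{thm:gap}
Suppose that $\alpha(\eta)<p_*$. Then $\alpha(\eta)=0$. Moreover, there is $c>0$ such that, whenever $V(v_0)>0$,
\begin{equation}\label{neg}
\E|Qv_n|^{-s/2}\le C_{v_0}e^{-cn},\qquad n\ge1 .
\end{equation}
In particular $\liminf_n n^{-1}\log|Qv_n|>0$ almost surely.
\end{theorem}

The proof follows the part of $v_n$ in a band of flat directions. Let $P$ be the projection onto the coordinates $J<i\le2J$. We first show that noise of any size cannot empty this band faster than the drift does.

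\begin{lemma}\label{lem:band}
For all large $J$ and all $v_0$ with $Pv_0\ne0$, we have $\E|Pv_1|^{-s}\le(1+CJ^{-a})|Pv_0|^{-s}$.
\end{lemma}

\begin{proof}
Put
\[
u=\frac{PDv_0}{|PDv_0|},\qquad \Xi=-\frac{\eta P\xi_1(v_0)}{|PDv_0|},\qquad \nu=\frac{\eta\sqrt{h_J}\,V(v_0)}{|PDv_0|}.
\]
Since $|PDv_0|\ge(1-\eta h_J)|Pv_0|$, it is enough to prove $\E|u+\Xi|^{-s}\le1$. Let $X=\ip u\Xi$ and $\Xi'=\Xi-Xu$. The eigenvalues in the band are comparable, so Lemma \ref{lem:one} gives
\begin{gather*}
\norm X_6\le C\nu,\qquad \E|1+X|^{-2s}\le C\nu^{-2s},\\
\Prob(|\Xi'|\ge c\nu\sqrt J)\ge\tfrac12,\qquad \E|u+\Xi|^{-s}\le C(\nu\sqrt J)^{-s}.
\end{gather*}
For real $x$ we have $|1+x|^{-s}\le1-sx+Cx^2+|1+x|^{-s}\mathbf 1_{|x|>1/2}$. As $\E X=0$, the Cauchy--Schwarz inequality yields, for $\nu\le1$,
\[
\E|1+X|^{-s}\le1+C\nu^2+C\nu^{3-s}\le1+C'\nu^2 .
\]
Now $|u+\Xi|^2=(1+X)^2+|\Xi'|^2$. For small $\nu$, the event $\{|X|\le\frac12,\ |\Xi'|\ge c\nu\sqrt J\}$ has probability at least $\frac14$. Therefore
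\[
\E|u+\Xi|^{-s}\le1+C'\nu^2-c'\min(1,\nu^2J).
\]
This is at most $1$ if $J$ is large and $\nu\le\nu_0$, where $\nu_0$ is a small constant independent of $J$. If $\nu>\nu_0$, the bound $C(\nu\sqrt J)^{-s}$ is at most $1$ for large $J$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
Fix $p\in(\alpha,p_*)$ and take $m,L$ from Lemma \ref{lem:basic}(iii). Let $j$ be large, $\ell=jm+1$, $Pv_0\neq0$ and $R=|Pv_\ell|/|Pv_0|$. Apply \eqref{spike} to the first $jm$ steps and \eqref{low} to the last one. With probability at least $\frac14L^{-pj}$,
\[
|Pv_\ell|\ge\gamma\norm{PQ}L^j|Qv_0|\ge\gamma\sqrt J\,h_{2J}L^j|Pv_0|\ge cJ^{1/2-a}L^j|Pv_0| .
\]
Let $J$ be the largest integer with $cJ^{1/2-a}L^j\ge2$. Then $J^{-a}\asymp L^{-p_*j}$, so Lemma \ref{lem:band} gives $\E R^{-s}\le1+CjL^{-p_*j}$. Consequently
\[
2\E R^{-s/2}=1+\E R^{-s}-\E(1-R^{-s/2})^2\le2+CjL^{-p_*j}-cL^{-pj}.
\]
Since $p<p_*$, we can fix $j$ so that the right side is less than $2$.

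This bound is uniform in $v_0$. By the Markov property, $\E|Pv_n|^{-s/2}$ contracts by a fixed factor every $\ell$ steps. It is finite for all $n\ge1$ when $V(v_0)>0$, by \eqref{up} and Lemma \ref{lem:band}. Since $|Qv|\ge\sqrt{h_{2J}}|Pv|$, we obtain \eqref{neg}. The almost sure statement follows from the Borel--Cantelli lemma.

Finally, apply this to the pair $(N,0)$ with $v_0=Qe_1$. Then $Z_n\ge|Qv_n|\to\infty$ almost surely, so $\alpha=0$.
\end{proof}

\begin{remark}
The proof has a simple interpretation. During $T$ steps, the largest spike multiplies $|Qv|$ by about $T^{1/\alpha}$. Through the state-dependent noise, a fraction $k_T\asymp T^{-1/p_*}$ of the spike is stored in directions that need $T$ steps to relax. There it acts as label noise for the next $T$ steps. The loop amplifies when $\alpha<p_*$. It cannot be seen in a decoupled dynamic.
\end{remark}

\section{Property of the tail index: the universal jump}

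We now show that the bound of Theorem \ref{thm:gap} is attained. Let $\eta_2=\sup\{\eta:\alpha(\eta)\ge2\}$ be the mean-square stability threshold.

\begin{theorem}\label{thm:main}
There is $\eta_c\in(0,2/h_1)$ with the following properties.

(i) $\alpha(\eta)=0$ for $\eta>\eta_c$. On $(0,\eta_c]$ the function $\alpha$ is continuous and strictly decreasing, with $\alpha(0+)=\infty$ and $\alpha(\eta_c)\ge p_*$. In particular,
\[
\eta_c=\max\{\eta:\ \sup\nolimits_n\E Z_n^{p_*}<\infty\}.
\]

(ii) Exactly one of the following holds:
\[
\textup{(I)}\ \ \eta_c>\eta_2\ \text{ and }\ \alpha(\eta_c)=\frac{2a}{2a-1};\qquad\qquad
\textup{(II)}\ \ \eta_c=\eta_2\ \text{ and }\ \alpha(\eta_c)\ge2a .
\]

(iii) If $a\ge2$, then \textup{(I)} holds.

(iv) If $\eta<\eta_c$, then $S_p(\eta)<\infty$ for all $p<\alpha(\eta)$ close enough to $\alpha(\eta)$.
\end{theorem}

The proof rests on three lemmas. The first says that $Z_n$ is rarely large, because each large value offers a new chance of a much larger one.

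\begin{lemma}\label{lem:occ}
If $0<p<\alpha$, then $\sum_{n<T}\E Z_n^p\le T^{1-p/\alpha+o(1)}$ as $T\to\infty$. Moreover, $\alpha>0$ implies $\eta h_1<2$.
\end{lemma}

\begin{proof}
Fix $r>\alpha$ and take $m,L$ from Lemma \ref{lem:basic}(iii) for the exponent $r$. Let $j$ be minimal with $L^{rj}\ge2T$, and put $\ell=jm$ and $\pi=L^{-rj}$. Using independent auxiliary coins, choose events $G_n\subset\{Y_{n+1,n+\ell}\ge L^j\}$ of probability exactly $\pi$, where $G_n$ depends only on the steps $n+2,\dots,n+\ell$ and on its own coin. For $y>0$ let
\[
E_n=\{Y_n\ge y\}\cap G_n\cap\{Y_{n+\ell}\ge yL^j\}.
\]
By \eqref{glue}, $\Prob(E_n)\ge\frac\pi2\Prob(Y_n\ge y)$.

Let $n,n'<T$ range over one residue class modulo $\ell$. The events $E_n\setminus\bigcup_{n'>n}G_{n'}$ are disjoint. By independence, each has probability at least $(1-T\pi)\Prob(E_n)\ge\frac12\Prob(E_n)$. By Lemma \ref{lem:basic}(ii), their union has probability at most $(yL^j)^{-\alpha}$. Summing over the classes gives
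\[
\sum_{n<T}\Prob(Y_n\ge y)\le By^{-\alpha},\qquad B=4\ell L^{(r-\alpha)j}\le CT^{1-\alpha/r}\log T .
\]
Therefore
\[
\sum_{n<T}\E Y_n^p\le\int_0^\infty py^{p-1}\min(T,By^{-\alpha})\,dy=\frac{\alpha}{\alpha-p}T^{1-p/\alpha}B^{p/\alpha}.
\]
Letting $r\downarrow\alpha$ proves the first claim.

If $\alpha>0$, then $\alpha>1$ by Theorem \ref{thm:gap}. Taking $p=1$ gives $\sum_{n<T}h_1|1-\eta h_1|^n\le\sum_{n<T}\E Z_n=o(T)$. Hence $\eta h_1<2$.
\end{proof}

The second lemma is a finite-size criterion. For $p>p_*$ put $\beta(p)=q/p_*-1\in(0,1)$.

\begin{lemma}\label{lem:size}
Let $\eta h_1<2$ and $p>p_*$. If $\sum_{n<T}f_n=o(T^{\beta(p)})$, then $S_p$ is finite at $\eta$ and at all learning rates close to $\eta$.
\end{lemma}

\begin{proof}
Put $f_{-1}=1$ and let $n\ge T$. Apply \eqref{first} to $\Pi_{T,n}$ with $M'=\Pi_TQ$, and then \eqref{last} to $\Pi_T$. Including the terms that come from the powers of $D$, we obtain
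\[
f_n\le C\sum_{t=T+1}^{n+1}f_{n-t}\norm{QD^{t-1-T}\Pi_TQ}_p^q\le C'\sum_{t=T+1}^{n+1}f_{n-t}\sum_{r=0}^Tk_{t-1-r}^qf_{r-1}.
\]
By \eqref{kn}, the coefficients of $f_{n-t}$, summed over all $t>T$, add up to at most
\begin{equation}\label{theta}
\Theta_T=C_0\sum_{r=0}^Tf_{r-1}(T-r+1)^{-\beta(p)} .
\end{equation}
So the partial sums $\Sigma_n=f_{-1}+\dots+f_n$ satisfy $\Sigma_n\le\Sigma_T+\Theta_T\Sigma_n$. Hence $S_p<\infty$ as soon as $\Theta_T<1$ for one $T$. Such a $T$ exists, because
\[
\frac1{T_0}\sum_{T<T_0}\Theta_T\le CT_0^{-\beta(p)}\Sigma_{T_0}\longrightarrow0 .
\]
The constant $C_0$ is locally uniform in $\eta$, and each $f_n$ is continuous in $\eta$. So $\Theta_T<1$ persists nearby.
\end{proof}

The third lemma compares learning rates. Here and below we use an elementary fact, which follows by taking generating functions. If $(x_n)_{n\geq0}$ is nonnegative, bounded and not identically zero, and $w_t\ge0$, then
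\begin{equation}\label{ren}
x_n\ge\sum_{t=1}^nw_{t-1}x_{n-t}\ \text{ for all }n\qquad\Longrightarrow\qquad\sum_tw_t\le1 .
\end{equation}

\begin{lemma}\label{lem:mono}
Let $\alpha(\eta)>1$ and $0<r<1$. Then $\alpha(r\eta)>\alpha(\eta)$. If $1<p\le2$, then $S_p(r\eta)\le S_p(\eta)/r$. If $\alpha(\eta)\ge2$, then $S_2(r\eta)<\infty$.
\end{lemma}

\begin{proof}
Let $A'_n=I-r\eta(H+N_n)$. Let $\hat A_n$ equal $A_n$ with probability $r$ and $I$ otherwise, according to an independent coin. Denote the corresponding products by $\Pi'$ and $\hat\Pi$. We claim that for each $p>1$ there is $p'>p$ such that
\begin{equation}\label{hyper}
\norm{MA'M'}_{p'}\le\norm{M\hat AM'}_p
\end{equation}
for all bounded $M$ and Hilbert--Schmidt $M'$.

Put $x=MM'$, $F=-\eta M(H+N)M'$ and $g=x+rF=MA'M'$. Let $\epsilon=\norm F_2$. By scaling we may assume $\norm x+\epsilon=1$. By Lemma \ref{lem:one}, $\norm F_k\le C_k\epsilon$ for all $k$. So by the Paley--Zygmund and Markov inequalities, the event $\{\epsilon/2\le\norm F\le C\epsilon\}$ has probability at least $c$. The standard convexity inequality in Hilbert space,
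\[
(1-r)\norm x^p+r\norm{x+F}^p-\norm{x+rF}^p\ge c\norm F^2(\norm x+\norm F)^{p-2},
\]
therefore gives $\norm{M\hat AM'}_p^p\ge\norm g_p^p+c_1\epsilon^2$.

We also have $\norm g_{2p}^p\le\norm g_p^p+C_1\epsilon^2$. This is clear if $\epsilon\ge\frac14$. Otherwise $\frac12\le\norm{\E g}\le\norm g_p$, and it follows from the Taylor estimate $\E\norm g^{2p}\le\norm{\E g}^{2p}+C\epsilon^2$. Define $p'$ by $1/p'=(1-\theta)/p+\theta/(2p)$ with $\theta=\min(1,c_1/C_1)$. H\"older's inequality gives
\[
\norm g_{p'}^p\le(1-\theta)\norm g_p^p+\theta\norm g_{2p}^p\le\norm g_p^p+c_1\epsilon^2,
\]
which proves \eqref{hyper}.

The usual tensorization of hypercontractive inequalities now gives $\norm{M\Pi'_nQ}_{p'}\le\norm{M\hat\Pi_nQ}_p$ for all $M$. Indeed, apply \eqref{hyper} to the last factor, exchange the $L^{p'}$ and $L^p$ norms by Minkowski's inequality, and use the induction hypothesis for $M\hat A_n$. Hence
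\[
\norm{Q\Pi'_nQ}_{p'}^p\le\E\norm{Q\hat\Pi_nQ}^p=\sum_{m=0}^n\binom nmr^m(1-r)^{n-m}\,\E Z_m^p .
\]
Taking $p=\alpha(\eta)$ proves the first assertion. Summing over $n$ proves the second.

For the third, note that $x_n=\E\norm{Q\hat\Pi_nQ}^2$ is bounded. Replace the factors $\hat A_t$ by $A'_t$ one at a time, and use \eqref{low}:
\begin{align*}
x_n-\E\norm{Q\Pi_n'Q}^2&=r(1-r)\eta^2\sum_{t=1}^n\E\norm{Q\hat\Pi_{t,n}(H+N_t)\Pi'_{t-1}Q}^2\\
&\ge r(1-r)\gamma^2\sum_{t=1}^nx_{n-t}\,\E\norm{Q\Pi'_{t-1}Q}^2 .
\end{align*}
Now \eqref{ren} gives $S_2(r\eta)<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: the threshold.} For $p\ge2$, \eqref{last} gives $f_n\le2k_n^2+C_p\eta^2\sum_tk_{n-t}^2f_{t-1}$. Also $\eta^2\sum_nk_n^2\le\eta\operatorname{tr}H$ when $\eta h_1\le1$. So $S_p<\infty$ for small $\eta$, and $\alpha(0+)=\infty$.

Define $\eta_c=\sup\{\eta:\alpha(\eta)>0\}$, which is finite by Lemma \ref{lem:occ}. Theorem \ref{thm:gap} and upper semicontinuity give $\alpha(\eta_c)\ge p_*$, and hence $\eta_ch_1<2$. By Lemma \ref{lem:mono}, $\alpha$ is strictly decreasing on $(0,\eta_c]$. Being upper semicontinuous, it is left continuous there. In particular $\alpha(\eta_2)\ge2$.

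\emph{Step 2: the value at the threshold.} Call $\eta$ \emph{summable} if $S_p(\eta)<\infty$ for some $p\in(p_*,2]$. A summable rate lies in $(0,\eta_c]$, and by Lemma \ref{lem:size} the summable rates form an open set. So $\eta_c$ is not summable.

Suppose that $p_*<\alpha(\eta)<2a$. Since $1/p_*+1/(2a)=1$, the harmonic mean of $p_*$ and $\alpha$ lies strictly between $p_*$ and $\min(\alpha,2)$. Choose $p$ strictly between this mean and $\min(\alpha,2)$. Then $1-p/\alpha<p/p_*-1=\beta(p)$, so $\eta$ is summable by Lemmas \ref{lem:occ} and \ref{lem:size}.

It follows that $\alpha(\eta_c)=p_*$ or $\alpha(\eta_c)\ge2a$. As $p_*<2<2a$, this proves (ii).

\emph{Step 3: below the threshold.} For every $\eta<\eta_c$ there is $p_0\in(p_*,\alpha)$ with $S_{p_0}<\infty$. If $\eta<\eta_2$, Lemma \ref{lem:mono} gives $p_0=2$. If $\eta_2<\eta<\eta_c$, use Step 2. If $\eta=\eta_2<\eta_c$, use Step 2 at a slightly larger rate, followed by Lemma \ref{lem:mono}.

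Suppose that $S_{p_1}<\infty$ with $p_0\le p_1<\alpha$. Let $1/p=(1-\theta)/p_1+\theta/\alpha$, where $0<\theta\le\beta(p_0)/2$. Since $\norm{Z_n}_\alpha$ is bounded, H\"older's inequality gives $f_n(p)\le Cf_n(p_1)^{1-\theta}$. Hence $\sum_{n<T}f_n(p)\le CT^\theta=o(T^{\beta(p)})$, and $S_p<\infty$ by Lemma \ref{lem:size}. Iterating, we reach every $p\in[p_0,\alpha)$. This proves (iv).

By Lemma \ref{lem:size}, each of these $S_p$ remains finite near $\eta$. So $\alpha$ is lower semicontinuous on $(0,\eta_c)$, which completes (i).

\emph{Step 4: the case $a\ge2$.} Let $\eta=\eta_c$ and suppose that (II) holds, so that $\alpha\ge4$. Put $u_n=\E Z_n^2$. Since $\eta_c$ is not summable and $\beta(2)=1-1/a\ge\frac12$, Lemma \ref{lem:size} shows that $\sum_{n<T}u_n$ is not $o(\sqrt T)$. Hence $\sum u_n^2=\infty$. By \eqref{up} applied to the first step, $u_{n+1}\le Cu_n$. Therefore
\begin{equation}\label{sq}
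\sum_nu_{n\ell}^2=\infty\qquad\text{for every }\ell\ge1 .
\end{equation}
We claim that there are $\ell$ and $c>0$ such that, for all bounded $M$ and all $v\in\ell^2$,
\begin{equation}\label{var}
\operatorname{Var}\big(|M\Pi_\ell v|^2\big)\ge c\norm{MQ}^4|Qv|^4 .
\end{equation}

Normalize $\norm{MQ}=|Qv|=1$ and put $\Xi=(\Pi_\ell-D^\ell)v$. Set $\rho_r=1$ for $r\le\alpha$. For every bounded $B$ and all $r,\ell\ge2$,
\begin{equation}\label{two}
\gamma\norm{Y_{\ell-2}}_r\norm{BQ}\le\norm{B\Xi}_r\le C_r\,\ell\rho_r^\ell\norm{BQ}.
\end{equation}
The lower bound is \eqref{low} applied to the last and the first step. The upper bound follows from \eqref{last} and \eqref{first}, since $D$ is a contraction commuting with $Q$.

Let $\Lambda=\ip w\Xi$ with $w=2M^TMD^\ell v$, and let $G=|M\Xi|^2$. The centered version of $|M\Pi_\ell v|^2$ is $\Delta=\Lambda+G-\E G$. We may assume $\norm\Delta_2\le1$. Since $\rho_4=1$, \eqref{two} gives $\norm G_2\le C\ell^2$, and so $\norm\Lambda_2\le C\ell^2$. As $\norm{Y_{\ell-2}}_2\ge\gamma k_{\ell-2}\ge c/\ell$, the lower bound in \eqref{two} gives $|Qw|\le C\ell^3$. Now fix $p>\alpha$. Using \eqref{two} again,
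\[
\norm\Lambda_p\le C\ell^4\rho_p^\ell,\qquad \norm G_p\ge\norm{M\Xi}_p^2\ge\rho_p^{2\ell+o(\ell)} .
\]
Since $\rho_p>1$, we can fix $\ell$, independent of $M$ and $v$, such that $\norm\Delta_p\ge1$. For this $\ell$, \eqref{two} also gives $\norm\Delta_{2p}\le C_\ell$. By H\"older's inequality $\norm\Delta_2\ge c_\ell>0$, which proves \eqref{var}.

Let $U_n=\E\Pi_n^TH\Pi_n$, so that $\norm{U_n^{1/2}Q}^2=u_n$. Take $v=Qe_1$. The sequence $x_n=\E|Q\Pi_{n\ell}v|^4$ is bounded, because $\alpha\ge4$. The variables $|U_{(n-t)\ell}^{1/2}\Pi_{t\ell}v|^2$, $0\le t\le n$, form a martingale with final value $|Q\Pi_{n\ell}v|^2$. Adding the variances of its increments and using \eqref{var}, we get
\[
x_n\ge c\sum_{t=1}^nu_{(n-t)\ell}^2\,x_{t-1}.
\]
By \eqref{ren} this contradicts \eqref{sq}, and (iii) follows.
\end{proof}

\begin{remark}
By Theorem \ref{thm:main} and Lemma \ref{lem:basic}(i), case (I) holds if and only if $\E Y_n^{2a}>1$ for some $n$ at $\eta=\eta_2$. It occurs for every $a>1$. To see this, take Example \ref{ex:pl}. There $u_n=k_n^2+\eta^2\sum_tk_{n-t}^2u_{t-1}$, so $\eta_2$ solves $\sum_i\eta h_i/(2-\eta h_i)=1$. Conditioning on the entries $W_{11}$ of all the steps gives
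\[
\E Z_n^{2a}\ge h_1^{2a}\big(\E|1-\eta h_1-\eta h_1W_{11}|^{2a}\big)^n .
\]
As $h_1/\operatorname{tr}H\to1$ we have $\eta_2h_1\to1$, and the bracket at $\eta_2$ tends to $\E|W_{11}|^{2a}>1$. We do not classify here the models with $a<2$ that fall under (II).
\end{remark}

\section{Stationary distribution and first exit time}

We now identify $\alpha(\eta)$ with the exponent of the stationary tail and of the exit time $\tau_R=\inf\{n:|Qv_n|>R\}$.

\begin{theorem}\label{thm:stat}
(i) If $\eta<\eta_c$, the chain \eqref{sgd} has a unique stationary distribution $\mu$ on $\mathcal E$. For every $v_0$ and $1\le p<\alpha(\eta)$, the law of $v_n$ converges to $\mu$ in the Wasserstein distance $\mathbb W_p$.

(ii) If $\eta<\eta_c$ and $\sigma>0$, then as $R\to\infty$,
\[
\mu(|Qv|>R)=R^{-\alpha(\eta)+o(1)},\qquad \E\tau_R=R^{\alpha(\eta)+o(1)} .
\]

(iii) If $\eta>\eta_c$ and $\sigma>0$, there is no stationary distribution, and $\E\tau_R=O(\log R)$.
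\end{theorem}

\begin{proof}
(i) By Theorem \ref{thm:main}(iv) we may assume $p>1$ and $S_p<\infty$. We have $v_n=\Pi_nv_0-\eta\sum_{t=1}^n\Pi_{t,n}\zeta_t$. Since $|QD^nv_0|\to0$, \eqref{first} and dominated convergence give $\norm{Q\Pi_nv_0}_p\to0$.

Reversing the order of the steps, the sum has the law of $\sum_{t=1}^nA_1\cdots A_{t-1}\zeta_t$. This is a martingale in $n$, and $\norm{QA_1\cdots A_{t-1}\zeta_t}_p^q\le Cf_{t-1}$ by \eqref{up}. So it converges in $L^p(\Omega;\mathcal E)$. Hence the law of $v_n$ converges in $\mathbb W_p$ to a limit $\mu$ that does not depend on $v_0$. By the Feller property $\mu$ is stationary, and convergence from every point gives uniqueness.

(ii) For $p<\alpha$, part (i) gives $\mu(|Qv|>R)\le CR^{-p}$ and $\Prob(\tau_R<T)\le CTR^{-p}$. The latter implies $\E\tau_R\ge cR^p$ for large $R$.

For $p>\alpha$, use \eqref{spike} with the least $j$ such that $\sigma L^j>R$. From any state, the chain is outside the ball after $jm\le C\log R$ steps with probability at least $cR^{-p}$. Hence $\mu(|Qv|>R)\ge cR^{-p}$ and $\E\tau_R\le CR^p\log R$.

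(iii) By Theorem \ref{thm:gap} the chain tends to infinity from every state. By \eqref{neg}, $\Prob(\tau_R>n)\le C_{v_0}R^{s/2}e^{-cn}$, which gives the bound on $\E\tau_R$.
\end{proof}

\begin{remark}
In case (I), with $\sigma>0$, the tail indices of the stationary distributions for $0<\eta<\eta_c$ fill exactly the interval $(p_*,\infty)$. For $h_i\asymp i^{-2}$ this interval is $(4/3,\infty)$, for every batch size and every data distribution allowed by Assumption \ref{as:noise}. We leave open whether a stationary distribution exists at $\eta=\eta_c$.
\end{remark}

\section{Divergence rate: asymptotic order}

Although the tail index jumps at $\eta_c$, divergence sets in very slowly.

\begin{theorem}\label{thm:smooth}
Suppose that \textup{(I)} holds. For every $k$ there are $C_k,\delta_k>0$ such that, for $\eta_c<\eta<\eta_c+\delta_k$ and every $v_0$,
\[
\limsup_{n\to\infty}\frac1n\log|Qv_n|\le C_k(\eta-\eta_c)^k\qquad\text{almost surely}.
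\]
\end{theorem}

\begin{proof}
Put $\delta=\eta-\eta_c$ and $D_c=I-\eta_cH$. In this proof $v_n$ and $D$ refer to $\eta$, while $\Pi_n$ and $f_n$ refer to $\eta_c$. Fix $p\in(1,p_*)$ and put $\kappa=2(1-p/p_*)$. For $T\ge1$ let $\lambda=e^{-1/T}$. Since $\alpha(\eta_c)=p_*$, Lemma \ref{lem:occ} gives the first of the bounds
\begin{equation}\label{damp}
\sum_n\lambda^nf_n\le CT^\kappa,\qquad \sum_n\lambda^n(n+1)^{-p/p_*}\le CT^\kappa ,
\end{equation}
and the second is elementary. Fix $n_0$, and write $[x]=\sum_{n\le n_0}\lambda^n\E|Qx_n|^p$ for a random sequence $x$. Constants below do not depend on $T$, $n_0$ or small $\delta$.

Decompose $v_n=y_n+z_n$, where
\[
y_0=0,\qquad y_{n+1}=D_cy_n-\eta_cN_{n+1}(y_n+z_n).
\]
Thus $y$ is the critical dynamic driven by $z$. We estimate $y$ in terms of $z$, and then $z$ in terms of $v$.

Define $\Phi(y)=\sum_n\lambda^n\E|Q\Pi_ny|^p$. By \eqref{first} it is at most a $T$-dependent multiple of $|Qy|^p$. It satisfies
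\[
\lambda\E\Phi(D_cy-\eta_cNy)=\Phi(y)-|Qy|^p .
\]
The map $x\mapsto|x|^{p-2}x$ is H\"older continuous with exponent $p-1$. Hence, in a Hilbert space,
\[
|x+x'+x''|^p\le|x+x'|^p+p|x|^{p-2}\ip x{x''}+C\big(|x'|^{p-1}|x''|+|x''|^p\big).
\]
Take $x=Q\Pi_nD_cy$, $x'=-\eta_cQ\Pi_nNy$ and $x''=-\eta_cQ\Pi_nNz$, with $N$ independent of $\Pi_n$. The linear term has mean zero. By H\"older's inequality, \eqref{up}, \eqref{damp} and Young's inequality,
\begin{align*}
\lambda\E\Phi\big(D_cy-\eta_cN(y+z)\big)&\le\Phi(y)-|Qy|^p+CT^\kappa\big(|Qy|^{p-1}|Qz|+|Qz|^p\big)\\
&\le\Phi(y)-\tfrac12|Qy|^p+C'T^{2\kappa}|Qz|^p .
\end{align*}
Apply this to $(y_n,z_n)$, multiply by $\lambda^n$ and sum. Since $y_0=0$, we get $[y]\le CT^{2\kappa}[z]$. Hence
\begin{equation}\label{vz}
[v]\le CT^{2\kappa}[z].
\end{equation}

Next, with $B_j=\eta D^j-\eta_cD_c^j$,
\[
z_n=D^nv_0-\eta\sum_{t=1}^nD^{n-t}\zeta_t-\sum_{t=1}^nB_{n-t}N_tv_{t-1}.
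\]
The first two terms are bounded in $L^2(\Omega;\mathcal E)$, because $\sum k_n^2<\infty$. The derivative of $\eta D^j$ in $\eta$ is $D^j-j\eta HD^{j-1}$. So \eqref{kn} gives $\norm{QB_jQ}\le C\delta(j+1)^{-1/p_*}$. The last sum consists of martingale differences, and therefore
\[
\E|Qz_n|^p\le C_{v_0}+C\delta^p\sum_{t=1}^n(n-t+1)^{-p/p_*}\,\E|Qv_{t-1}|^p .
\]
Together with \eqref{damp} and \eqref{vz}, this yields $[v]\le C_{v_0}T^{1+2\kappa}+C_1\delta^pT^{3\kappa}[v]$.

Choose $T=(2C_1\delta^p)^{-1/(3\kappa)}$, which exceeds $1$ for small $\delta$. Then $[v]$ is bounded uniformly in $n_0$. So $\sum_ne^{-n/T}|Qv_n|^p<\infty$ almost surely, and the growth rate is at most $1/T\le C\delta^{p/(3\kappa)}$. The exponent $p/(3\kappa)$ tends to infinity as $p\uparrow p_*$.
\end{proof}

\section{Tail index: from infinite to finite dimension}

Let $P_d$ be the projection onto the first $d$ coordinates. The $d$-dimensional model is \eqref{sgd} on $\mathbb R^d$ with $P_dHP_d$, $P_dNP_d$ and $P_d\zeta$ in place of $H$, $N$ and $\zeta$. Define $\alpha_d(\eta)$ by \eqref{alpha}. Lemmas \ref{lem:one} and \ref{lem:basic} hold for this model with the same $\gamma$. So $\alpha_d$ is the largest $p$ such that the $p$-th moment of the matrix products does not grow exponentially. When positive, it is the Kesten index used in \cite{GSZ,RRS}.

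\begin{theorem}
If $\eta<\eta_c$, then $\alpha_d(\eta)\to\alpha(\eta)>p_*$ as $d\to\infty$. If $\eta>\eta_c$, then for all large $d$ we have $\alpha_d(\eta)=0$, and the $d$-dimensional model diverges exponentially fast almost surely whenever $V(v_0)>0$.
\end{theorem}

\begin{proof}
We have $P_dA_tP_d\to A_t$ strongly. So for fixed $n$, the $d$-dimensional version of $Z_n$ converges to $Z_n$ almost surely. It also converges in every $L^p$, by dominated convergence.

Let $\eta<\eta_c$. If $p>\alpha$, then $\E Y_n^p>1$ for some $n$, and this persists for large $d$. Hence $\limsup\alpha_d\le\alpha$. If $p<\alpha$ is close to $\alpha$, then $S_p<\infty$, so $\Theta_T<1$ in \eqref{theta} for some $T$. Truncation only decreases $k_n$, so the same $C_0$ works for all $d$, and $\Theta_T<1$ persists for large $d$. Hence $\liminf\alpha_d\ge\alpha$.

Let $\eta>\eta_c$ and take $p=1<p_*$. The strict inequality \eqref{seed} persists for large $d$, with the same $m$ and $L$. The proof of Theorem \ref{thm:gap} then applies with the same $j$ and $J$, as soon as $d\ge2J$.
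\end{proof}

\begin{remark}
In a large finite model, tail indices in $(0,p_*)$ therefore disappear at every fixed learning rate other than $\eta_c$. In case (I), the sign that SGD is about to lose stability is a tail index near $2a/(2a-1)$, not one near zero.
\end{remark}

\end{document}
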